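# Tight Exploitability and Welfare Bounds for Second-Price Auto-bidding with Nash Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that bids for budget-constrained advertisers wants an outcome that is stable and has high welfare. Nash Equilibrium-Constrained Bidding (NCB; Mou et al., 2025) formalizes this goal and, in experiments, trades exploitability against welfare. However, it has been unknown how favorable an efficient algorithm can make this trade-off. We answer the question for second-price auctions and for NCB's softmax auction at sufficiently low temperature, measuring exploitability per agent. Call a budget-feasible outcome an $\varepsilon$-equilibrium if no agent below the bidding cap can raise its own value by more than a factor $1+\varepsilon$. Finding one is PPAD-hard for every positive constant $\varepsilon<\sqrt5-2\approx0.236$, and takes polynomial time for every constant $\varepsilon>\sqrt5-2$. For constants $0<\delta<\varepsilon\le1/2$, it is NP-hard to find one that retains an $\varepsilon+\delta$ fraction of the welfare of the best exact equilibrium. The fraction $\varepsilon-\delta$ is always attainable, and above the threshold it is attainable in polynomial time.

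## 1 Introduction

On large advertising platforms, an advertiser typically states a budget and leaves the bidding to an agent, which multiplies the value of every impression by one bidding factor. Because the platform runs all these agents, it effectively chooses the whole profile of factors. It wants no advertiser to be much better off with another factor, and it wants the total value to be large.

Mou et al. (2025) formulate this choice as *Nash Equilibrium-Constrained Bidding* (NCB), the problem of maximizing social welfare over the Nash equilibria (NE). Their primal-dual method has a KKT convergence guarantee under self-dominance and further conditions. In their experiments the NE constraint holds only approximately. As the penalty grows, their exploitability metric falls from 0.140 to 0.052, and welfare falls by about 16%.

Meanwhile, complexity theory has studied a different relaxation, in which agents may leave a $\gamma$ fraction of their budgets unspent. That problem is PPAD-hard for every constant $\gamma<1$ (Liu, 2026, after Chen et al., 2024, and Chen & Li, 2025). Unspent budget, however, does not measure what an advertiser would gain by deviating. Selecting the best exact equilibrium is NP-hard (Conitzer et al., 2022a), but this does not say how much welfare a given tolerance buys. Appendix A discusses related work.

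We determine both limits. Specifically, we allow each agent a gain of an $\varepsilon$ fraction of its own value, and we compare welfare with OPT, the welfare of the best exact equilibrium. For second-price and low-temperature softmax auctions, and any constant $0<\delta<\varepsilon$, the results are as follows.

| Task | $0<\varepsilon<\sqrt5-2$ | $\sqrt5-2<\varepsilon\le1/2$ |
|---|---|---|
| Find an $\varepsilon$-equilibrium | PPAD-complete | polynomial time |
| Find one with welfare $\ge(\varepsilon-\delta)\mathrm{OPT}$ | PPAD-complete | polynomial time |
| Find one with welfare $\ge(\varepsilon+\delta)\mathrm{OPT}$ | NP-hard | NP-hard |

Notably, an efficient platform can promise every advertiser 80.9% of its best-response value, but not 81%, unless PPAD has polynomial-time algorithms. The algorithm needs no self-dominance or other structural assumption.

Our normalization differs from the *Max Exploitability* of Mou et al., which divides an agent's gain by total welfare. With a thousand agents, 5% of total welfare is fifty times the average agent's value, so we use the stricter per-agent measure. Our algorithmic guarantees carry over to their metric. The constants in our lower bounds concern the per-agent measure only.

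## 2 Preliminaries

There are $N\ge2$ agents and $K$ impressions. Agent $i$ has a budget $B_i>0$ and values $v_{i,k}\ge0$, and bids $b_{i,k}=\alpha_iv_{i,k}$ with $\alpha_i\in[0,A]$. It is *saturated* if $\alpha_i=A$. Inputs are rational, and each impression has positive value to some agent. Vector inequalities, minima and maxima are coordinatewise.

**Auction Mechanism.** Let $\bar m_{i,k}(\alpha)=\max_{j\ne i}b_{j,k}$. At temperature $\tau>0$, the winning probability and price of Mou et al. are

$$p_{i,k}=\frac{e^{b_{i,k}/\tau}}{\sum_je^{b_{j,k}/\tau}},\qquad m_{i,k}=\frac{\sum_{j\ne i}b_{j,k}e^{b_{j,k}/\tau}}{\sum_{j\ne i}e^{b_{j,k}/\tau}}.$$

The case $\tau=0$ is the second-price auction, where $m_{i,k}=\bar m_{i,k}$ and $p_{\cdot,k}$ is any distribution over the highest bidders. An *outcome* is a pair $(\alpha,p)$. Its values, costs and welfare are

$$R_i=\sum_kp_{i,k}v_{i,k},\qquad C_i=\sum_kp_{i,k}m_{i,k},\qquad W=\sum_iR_i.$$

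**Unilateral Best Response.** A deviating agent chooses a factor in $[0,A]$ subject to its budget. At $\tau=0$ it may take any fraction of the impressions on which it ties. Define the *surplus*

$$\sigma_i(a;\alpha)=\sum_k\big(av_{i,k}-\bar m_{i,k}(\alpha)\big)^+,\qquad\sigma_i(\alpha)=\sigma_i(\alpha_i;\alpha).$$

It is nondecreasing in $a$ and nonincreasing in the other agents' factors. Every bundle $x\in[0,1]^K$ satisfies

$$a\sum_kx_kv_{i,k}-\sum_kx_k\bar m_{i,k}(\alpha)\le\sigma_i(a;\alpha).\tag{1}$$

At $\tau=0$, equality holds for $a=\alpha_i$ and $x=p_i$.

## 3 Limits of Nash Equilibrium Constrained Bidding

Section 3.1 gives the lower bounds, and Section 3.2 matches them.

**Problem Formulation.** An *exact equilibrium* satisfies the NE constraint of NCB:

$$C_i\le B_i,\quad\text{with equality unless }\alpha_i=A,\qquad\forall i.\tag{2}$$

Let OPT be the largest welfare of an exact equilibrium, or 0 if there is none. An agent is *content* if $C_i\le B_i$ and it is either saturated or has no deviation of value above $(1+\varepsilon)R_i$. For $\tau>0$ a saturated agent cannot gain in any case. An *$\varepsilon$-equilibrium* is an outcome in which every agent is content. We write

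$$\varphi=\tfrac{1+\sqrt5}2,\qquad\varepsilon^*=\varphi^{-3}=\sqrt5-2.$$

### 3.1 Lower Bounds

**Illustrative Example.** Both reductions use the fact that a price drop can force an agent to raise its factor.

**Example 3.1.** An agent with budget 1 faces two impressions. The first has value 2 and a price set by a rival. The second has value $1/2$ and price $1/2$. If the first price is slightly above 1, the agent's factor is at most about $1/2$. If that price halves, every factor below 1 earns at most 2, while a best response earns $5/2$. A tolerance $\varepsilon<1/4$ therefore forces the factor to double.

In general, multiplying a price by $r<1$ can force a factor up from $\ell$ to 1 whenever $\ell(1-r)>\varepsilon$. This amplifies a signal when $r(1-r)>\varepsilon$. To simulate a circuit, two disjoint input windows of ratio $s$ must fit inside one output window of ratio $s^2$. Amplification is thus needed for all $r\in[s^2,s]$. The best choice is $s=1/\varphi$, and the minimum of $r(1-r)$ on that interval is $\varepsilon^*$.

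**Theorem 3.2 (Exploitability Lower Bound).** *For every constant $0<\varepsilon<\sqrt5-2$, computing an $\varepsilon$-equilibrium is PPAD-hard. This holds at $\tau=0$ and at every temperature up to an inverse polynomial in the market size.*

A very large price drop forces a factor up by almost $1/\varepsilon$. A valuable advertiser whose price is set by that factor then keeps only about an $\varepsilon$ fraction of its value.

**Theorem 3.3 (Welfare Lower Bound).** *Fix $0<\varepsilon\le1/2$ and $0<\delta<1/2$. Given a market and a number $w$, it is NP-hard to distinguish $\mathrm{OPT}\ge w$ from the case in which every $\varepsilon$-equilibrium has welfare below $(\varepsilon+\delta)w$. This holds at the same temperatures.*

In particular, exact NCB at $\tau=0$ is NP-hard to approximate within any constant factor. The proofs are in Appendices B–D.

### 3.2 Matching Algorithm

#### 3.2.1 Virtual Budget Framework

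An outcome *clears* a vector $z>0$ if $\alpha_iR_i\le z_i$ for all $i$, with equality unless $\alpha_i=A$. At $\tau=0$ this is a first-price pacing equilibrium with budgets $z$. Such an outcome exists, its profile $\alpha(z)$ is unique, and it can be computed exactly in polynomial time (Conitzer et al., 2022b; Chen et al., 2007). We search over these virtual budgets while charging the true prices.

Fix a target $0<\lambda\le1/2$ and an accuracy $0<\zeta\le1/12$. Put $\tilde B_i=B_i/(1+2\zeta)$. For a vector $y>0$, let $z_i=\tilde B_iy_i$ and define

$$\alpha^y=\alpha(z),\qquad c_i(y)=y_i-\sigma_i(\alpha^y)/\tilde B_i.$$

In the clearing outcome at $\tau=0$, Eq. (1) gives

$$\tilde B_ic_i(y)=C_i+(z_i-\alpha_i^yR_i).\tag{3}$$

Hence $0\le c_i(y)\le y_i$, and $c_i$ is the normalized cost of an unsaturated agent.

**Lemma 3.4 (Comparison).** *Let $t,u\ge1$.*

*(a) If $z\le tz'$, then $\alpha(z)\le t\alpha(z')$.*

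*(b) If $a\ge\alpha_i^y/u$ and $\alpha'\le t\alpha^y$, then $\sigma_i(a;\alpha')/\tilde B_i\ge y_i/u-tc_i(y)$.*

*(c) If $y\le uy'$ and $y'\le ty$, then $tc_i(y)\ge c_i(y')-y_i'+y_i/u$.*

Call $y\in[1,1/\lambda]^N$ *balanced* if every $i$ satisfies:

- **(B1)** $c_i(y)\le1+\zeta$;
- **(B2)** $c_i(y)+\lambda y_i\ge1-\zeta$;
- **(B3)** $y_ic_i(y)\ge1-\zeta$ or $y_i\ge1/(1-\lambda)$.

These conditions control budgets, exploitability and welfare, respectively.

**Lemma 3.5 (Balanced Vectors Suffice).** *There is an absolute constant $a_0>0$ with the following property. If $0\le\tau\le a_0\lambda^2\zeta^2\min_iB_i/(K\ln N)$, then a balanced $y$ can be converted in polynomial time into a $(\lambda+4\zeta)$-equilibrium of welfare at least $(\lambda-2\zeta)\mathrm{OPT}$.*

Although the system $c_i(y)=1$ is hard to solve, systems of the form $y_ic_i(y)=\kappa_i$ are easy.

**Lemma 3.6 (Box Solver).** *Given a box $[\underline y,\overline y]\subseteq[1,5]^N$, targets $\kappa\in[1,5]^N$ and $0<\eta\le1/2$, a procedure $\mathrm{Solve}(\underline y,\overline y,\kappa)$ uses $O(\eta^{-1}\log\eta^{-1})$ evaluations of $c$ and returns $y$ in the box such that, for all $i$,*

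$$y_ic_i(y)\le\kappa_i+\eta\ \text{ unless }y_i=\underline y_i,\qquad y_ic_i(y)\ge\kappa_i-\eta\ \text{ unless }y_i=\overline y_i.$$

The three lemmas are proved in Appendices E–G.

#### 3.2.2 Algorithm and Complexity Analysis

One call to the solver suffices when $\lambda\ge1/4$. To reach $\varepsilon^*$, we use

$$\frac1t+\varepsilon^*t-1=\frac{\varepsilon^*(t-\varphi)(t-\varphi^2)}t.\tag{4}$$

The larger root lets us shrink the search box until its endpoints have ratio about $\varphi^2$. Every point of that box is then within a factor of about $\varphi$, the smaller root, of its middle.

> **Algorithm 1: Two-Stage Virtual Budget Search**
>
> **Input:** $\lambda\in[\varepsilon^*,1/2]$ and $\zeta$.
>
> **Initialization:** Set $\eta=\zeta/3$, $T=1/\lambda$, $L=\mathbf1$ and $U=T\mathbf1$. Choose a rational $\psi\in[\varphi,\varphi+\eta]$. If $\lambda\ge1/4$, return $\mathrm{Solve}(L,U,L)$.
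>
> **Stage 1.** While $T>\psi^2$:
> 1. Compute $G_i=L_i-\sigma_i(\alpha_i^L;\alpha^U)/\tilde B_i$ for all $i$.
> 2. If some $i$ has $L_i<U_i$ and $G_i\le1-\eta$, set $L_i\leftarrow\min(L_i+\eta,U_i)$.
> 3. Otherwise set $T\leftarrow\max(T-\eta,\psi^2)$ and then $U\leftarrow\min(U,TL)$.
>
> **Stage 2.** Repeat:
> 1. Set $y\leftarrow\mathrm{Solve}\big(\max(L,U/\psi),\,\min(U,\psi L),\,L\big)$.
> 2. If some $i$ has $y_i=U_i/\psi>L_i$ and $c_i(y)>1$, set $U_i\leftarrow U_i-\eta$.
> 3. Otherwise, if some $i$ has $y_i=\psi L_i<U_i$ and $c_i(y)+\lambda y_i<1$, set $L_i\leftarrow L_i+\eta$.
> 4. Otherwise return $y$.

**Theorem 3.7 (Matching Guarantee).** *There is an absolute constant $a_1>0$ with the following property. Let $0<\delta<\varepsilon\le1/2$ and $0\le\tau\le a_1\varepsilon^2\delta^2\min_iB_i/(K\ln N)$. Then an $\varepsilon$-equilibrium of welfare at least $(\varepsilon-\delta)\mathrm{OPT}$ exists. For fixed $\varepsilon$ and $\delta$, finding one is in PPAD. If $\varepsilon\ge\sqrt5-2+\delta$, one can be found in time polynomial in the input length and $1/\delta$.*

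The proof is in Appendix H.

**Overall Time Complexity.** Algorithm 1 computes $O(N\zeta^{-2}\log\zeta^{-1})$ first-price pacing equilibria, with $\zeta=\delta/6$.

## 4 Conclusions

For second-price and low-temperature softmax auctions, per-agent exploitability has the computational threshold $\sqrt5-2$. A tolerance $\varepsilon\le1/2$ secures any constant fraction of OPT below $\varepsilon$, and any larger constant fraction is NP-hard to secure. We have not settled the endpoint $\varepsilon=\sqrt5-2$, the welfare fraction for $\varepsilon>1/2$, or high temperatures.

## Impact Statement

These are worst-case results, and we report no experiments. The outcomes we compute respect every budget exactly, but they may leave budget unspent and so reduce revenue.

## A Related Works

### A.1 Equilibrium Computation in Auto-bidding

The closest lower bounds are those of Chen et al. (2024), Chen & Li (2025) and Liu (2026). Yang et al. (2026) use this hardness to obtain an impossibility result for no-regret bidding. The approximate equilibria in the three hardness papers require an agent with enough spare budget to raise its factor even when this wins nothing. Our gadgets must force each move through lost value. We borrow from Chen & Li the use of rich bidders to post prices and of second prices to transmit signals.

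Known algorithms restrict the market to few buyers (Yan et al., 2026), few goods (Huang et al., 2026), or conditions such as own-spend dominance (Afiouni & Kroer, 2026). Filos-Ratsikas et al. (2026) study additive approximate equilibria of first-price pacing with utility maximizers. Our box shrinking resembles the elimination algorithms with which Deligkas et al. (2024) match their bounds for graphical games.

### A.2 Equilibrium Selection

Conitzer et al. (2022a) prove NP-hardness of exact selection. We follow them in encoding a Boolean variable by two agents with two equilibria. Anagnostides et al. (2026) prove a tight factor 2 for liquid welfare under return-on-spend constraints. NCB instead maximizes total value under budgets, where the tight factor depends on the tolerance.

## B Market Gadgets

Fix $0<\varepsilon\le1/2$ and a small rational constant $0<\eta\le1/20$. For a source instance of sufficiently large size $n$, put

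$$A=1/\eta,\qquad\mu=n^{-2},\qquad\gamma=n^{-20},\qquad0\le\tau\le n^{-30}.$$

Our markets have $O(n)$ agents and impressions, and values at most $n^6$. Unspecified values are zero.

Prices satisfy $\bar m_{i,k}-\gamma\le m_{i,k}\le\bar m_{i,k}$, since a softmax average is within $\tau\ln N$ of the maximum. A bid more than $\gamma$ below the highest wins with probability at most $e^{-n^{10}}$, which we call *negligible*. Considering separately such bids and all others gives

$$p_{i,k}m_{i,k}\le p_{i,k}b_{i,k}+2\gamma.\tag{5}$$

**(1) Houses.** Two agents have identical values and budget $n^3$. Both value one impression, which nobody else values, at $n^2$. To *post* an amount $w\le1$ on another impression, we give both houses value $w/A$ for it. By Eq. (5), their budgets never bind.

If both houses are content, one has factor at least $A-\mu$. Otherwise, one of them has value at most $n^2/2+O(n)$ and would obtain at least $n^2-o(1)$ by moving to $A$. Posting $w$ therefore creates a highest house bid in $[(1-\mu)w,w]$. The next two lemmas assume that the houses are content.

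**(2) Followers.** A follower has budget $\mu^2$. It values a constant number of *source* impressions at $\mu$ each. Every source has a posted amount $\Omega(\mu)$. One source, the *ceiling*, has posted amount $\mu$ and no further bidders. The follower values just one other impression, its *outlet*. Define $\pi$ by letting $\mu\pi$ be the minimum, over its sources, of the highest competing bid. Then $\Omega(1)\le\pi\le1$.

**Lemma B.1 (Follower).** *A content follower has factor at most $\pi+\mu$. Its factor is at least $\pi-\mu$ unless it obtains value at least $\mu^2/2$ from its outlet.*

*Proof.* A factor above $\pi+\mu$ wins the cheapest source up to a negligible amount and costs $\Omega(\mu)>\mu^2$. This proves the first claim and shows that the follower is unsaturated.

By continuity, or by splitting ties at $\tau=0$, some factor at most $1+\mu$ costs exactly $\mu^2$. By Eq. (5), it earns at least $0.9\mu^2$. A content follower thus earns at least $0.6\mu^2$. With a factor below $\pi-\mu$, its sources contribute a negligible amount. ∎

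**(3) Gates.** A gate $\mathcal G(a,b,\ell)$ has rational constants $0<a<b\le A$ and $0<\ell\le1-2\eta$ satisfying

$$\ell q>\varepsilon,\qquad q:=1-a/b-2\eta.\tag{6}$$

It consists of a follower $f$ and an *output agent* $g$ with budget 1. Its inputs are one or two output agents of other gates. Let $\beta$ be their largest factor. Besides the ceiling of $f$, the gate has three impressions:

| Impression | Values | Posted amount |
|---|---|---|
| Source of $f$ | $\mu$ to $f$; $\mu/b$ to each input | $\mu a/b$ |
| Outlet of $f$ | $1+\eta$ to $f$; $1/\ell$ to $g$ | none |
| Spare | $q$ to $g$ | $q$ |

Thus $\pi=\min\{1,\max(a,\beta)/b\}-O(\mu)$. Any other impression that $g$ values is a source of another follower, and these have total value $O(n\mu)$. By Eq. (5), all impressions except the outlet and the spare contribute $o(1)$ to the value and cost of $g$.

**Lemma B.2 (Gate).** *Suppose $f$ is content.*

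*(a) If $\beta\ge b$ and $C_g\le1$, then $\alpha_g<\ell+2\eta$.*

*(b) If $\beta\le a$, then the factor $A$ costs $g$ less than 1. If $g$ is also content, then $\alpha_g>1-\eta$.*

*Proof.* (a) Suppose $\alpha_g\ge\ell+2\eta$. On the outlet, $g$ bids at least $1+2\eta$ and $f$ bids at most $(1+\eta)(1+\mu)$. So $g$ wins it up to a negligible amount. Lemma B.1 then gives $\alpha_f\ge1-o(1)$. Hence $C_g\ge1+\eta-o(1)>1$.

(b) By Lemma B.1, the outlet's price is at most $a/b+\eta+o(1)$. The factor $A$ therefore costs at most $1-\eta+o(1)$ and earns at least $1/\ell+q-o(1)$. A factor at most $1-\eta$ loses the spare and earns at most $1/\ell+o(1)$. The ratio is at least $1+\ell q-o(1)>1+\varepsilon$. ∎

## C Proof of Theorem 3.2

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2024). Each node is the output of exactly one circuit gate and must receive a value in $\{0,1,\bot\}$, subject to these rules:

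- NOR outputs 1 if all its inputs are 0, and outputs 0 if some input is 1. NOT is NOR with one input.
- PURIFY has one input and two outputs. At least one output is Boolean, and both equal the input if it is Boolean.

**(1) Amplifiers.** The concave function $r(1-r)$ equals $\varepsilon^*$ at $\varphi^{-2}$ and $\varphi^{-1}$. Since $\varepsilon<\varepsilon^*$, we can choose a rational $s$ near $\varphi^{-1}$ and then $\eta$ so that

$$(r-4\eta)(1-r-2\eta)>\varepsilon\qquad\text{for all }r\in[s^2,s].\tag{7}$$

Let $h=1-\eta$. For a constant integer $D\ge1/\eta$, put

$$r_j=s-j(s-s^2)/D,\qquad\ell_j=hr_j-2\eta.$$

An *amplifier* with window $(a,b)$, where $a/b=s$, is a chain of $D$ gates. The first is $\mathcal G(a,b,\ell_1)$. For $j\ge2$, gate $j$ is $\mathcal G(hr_{j-1},h,\ell_j)$ and reads the output of gate $j-1$.

Gate $j$ has window ratio $r_{j-1}$, and $\ell_j\ge r_{j-1}-4\eta$. So Eq. (7) implies Eq. (6). In an $\varepsilon$-equilibrium, Lemma B.2 shows that gate $j$ outputs less than $hr_j$ when its input is at or above its window. It outputs more than $h$ when its input is at or below its window.

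Decode a factor as 0 if it is at most $hs^2$, as 1 if it is at least $h$, and as $\bot$ otherwise. By induction, an amplifier of odd length outputs 1 when $\beta\le a$ and 0 when $\beta\ge b$. For even length the outputs are reversed.

**(2) Circuit gates.** Each node is represented by the last output agent of an amplifier. For NOR and NOT, we use odd length and window $(hs^2,hs)$. For PURIFY, we use two amplifiers of even length with windows $(hs^2,hs)$ and $(hs,h)$. Both copy a Boolean input. If $\beta\ge hs$ the first outputs 1, and if $\beta\le hs$ the second outputs 0.

Every $\varepsilon$-equilibrium therefore decodes to a solution. One exists by Theorem 3.7, whose temperature condition these markets satisfy. ∎

## D Proof of Theorem 3.3

We reduce from 3SAT. Choose $\eta$ with $(\varepsilon+4\eta)/(1-\eta)^2<\varepsilon+\delta$, and put $\ell=\varepsilon+2\eta$. Besides the houses, the market has three parts.

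- Each literal has a gate $\mathcal G(1,A,\ell)$ that reads the output agent of the opposite literal. Eq. (6) holds because $\ell(1-3\eta)-\varepsilon=\eta(2-3\varepsilon-6\eta)>0$.
- Each clause has a follower with a ceiling and one source per literal. That source has posted amount $\mu\ell$ and value $\mu$ to the literal's output agent.
- All clause followers share one outlet, which each values at $\mu^3$. It has posted amount $\mu^3\ell$. A *prize agent* with budget $\mu^4$ values it at $\mu^{-3}$.

Since $\mu^3<\mu^2/2$, a content clause follower has factor within $\mu$ of its $\pi$.

Let $\mu^3X$ be the highest bid against the prize agent, so $X\ge\ell-o(1)$. Its budget limits its value to $(1+o(1))n^4/X$. If it exhausts its budget, its value is $(1\pm o(1))n^4/X$, because it pays only $O(n\gamma)$ elsewhere. All other agents together have value $O(n^2)$.

**(1) Unsatisfiable formulas.** In an $\varepsilon$-equilibrium, call a literal true if its output agent has factor at most $1-\eta$. By Lemma B.2(b), opposite literals are never both true. Some clause therefore has no true literal, and its follower has factor at least $1-\eta-o(1)$. Thus

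$$W\le(1+o(1))\,n^4/(1-\eta).$$

**(2) Satisfiable formulas.** Fix a satisfying assignment. Hold the output agents of false literals at $A$, restrict those of true literals to $[0,1]$, and give all other agents $[0,A]$.

For $\tau>0$, apply Brouwer's theorem to the projection of $\alpha+B-C(\alpha)$ onto this box. By Eq. (5), the factor 0 costs $O(n\gamma)$, which is less than every budget. At the fixed point, each agent that is not held fixed has $C_i\le B_i$, with equality unless it is at the top of its interval. A limit point of these outcomes as $\tau\to0$ has the same property at $\tau=0$.

The houses are saturated. Every follower satisfies Eq. (2) and is therefore content. At $\tau=0$ this follows from Eq. (1). At $\tau>0$ it holds because the posted bids make its cost strictly increasing in its factor.

The agent of a true literal reads the factor $A$. By Lemma B.2(a), its own factor is below $\ell+2\eta\le1$, so it exhausts its budget. The agent of a false literal is within budget by Lemma B.2(b). The outcome is thus an exact equilibrium.

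Every clause has a true literal, so $X\le\varepsilon+4\eta+o(1)$. The prize agent cannot afford the factor $A$, so it exhausts its budget. Hence

$$\mathrm{OPT}\ge w:=(1-\eta)\,n^4/(\varepsilon+4\eta).$$

By the choice of $\eta$, the bound in part (1) is below $(\varepsilon+\delta)w$. ∎

## E Proof of Lemma 3.4

(a) This is the usual monotonicity argument for first-price pacing (cf. Conitzer et al., 2022b). Write $\alpha=\alpha(z)$ and $\alpha'=\alpha(z')$, both of which are positive. Suppose $\rho=\max_i\alpha_i/\alpha_i'>t$, and let $S$ be the set of maximizers. Agents in $S$ are unsaturated at $\alpha'$.

Consider the impressions on which some member of $S$ is a highest bidder at $\alpha'$, and let $P$ be the sum of their highest bids at $\alpha'$. Then $\sum_Sz_i'\le P$. At $\alpha$, only members of $S$ are highest bidders on these impressions, and each highest bid is multiplied by $\rho$. So $\sum_Sz_i\ge\rho P>t\sum_Sz_i'$, a contradiction.

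(b) Let $R_i$ and $C_i$ belong to the clearing outcome for $y$, and let $d_i=z_i-\alpha_i^yR_i\ge0$. Applying Eq. (1) to agent $i$'s bundle gives

$$\sigma_i(a;\alpha')\ge(z_i-d_i)/u-tC_i\ge z_i/u-t(C_i+d_i).$$

Eq. (3) finishes the proof.

(c) By (a), we may apply (b) with $a=\alpha_i^{y'}$ and $\alpha'=\alpha^{y'}$. ∎

## F Proof of Lemma 3.5

Let $\xi$ be a sufficiently small absolute multiple of $\lambda\zeta$, and let $\Delta=\tau K\ln N$. Choose $a_0$ so that $\Delta\le\xi^2\min_i\tilde B_i$. All constants in $O(\cdot)$ below are absolute.

**(1) Softmax estimates.** Since entropy is at most $\ln N$, we have $\sum_jp_{j,k}(\max_{j'}b_{j',k}-b_{j,k})\le\tau\ln N$. Likewise $0\le\bar m_{i,k}-m_{i,k}\le\tau\ln N$.

The difference $(b_{i,k}-\bar m_{i,k})^+-p_{i,k}(b_{i,k}-\bar m_{i,k})$ is at most the sum above. If $i$ is not a highest bidder, it equals the term $j=i$. Otherwise it is at most the sum of the other terms. So every outcome satisfies

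$$\alpha_iR_i-C_i\ge\sigma_i(\alpha)-\Delta.\tag{8}$$

Next, suppose an outcome $(\alpha',R')$ at temperature $\tau$ and an outcome $(\alpha,R)$ at temperature 0 clear the same vector $z$. Adding $\sum\alpha_iR_i'\le\sum\alpha_iR_i$ and $\sum\alpha_i'R_i\le\sum\alpha_i'R_i'+\Delta$ gives

$$\sum_i(\alpha_i'-\alpha_i)(R_i-R_i')\le\Delta.$$

Put $\rho_i=\alpha_i'/\alpha_i$. When the two factors differ, the smaller is below $A$, so its clearing condition is an equality. The $i$th term is therefore at least $z_i(\rho_i+1/\rho_i-2)\ge z_i\ln^2\rho_i$. Hence

$$|\ln\rho_i|\le\sqrt{\Delta/z_i}.\tag{9}$$

**(2) The output.** Let $z_i=\tilde B_iy_i$, and let $\alpha=\alpha^y$, $R$ and $C$ describe its clearing outcome at temperature 0. If $\tau=0$, we output this outcome. If $\tau>0$, we minimize

$$\tau\sum_k\ln\sum_ie^{\alpha_i'v_{i,k}/\tau}-\sum_iz_i\ln\alpha_i'$$

over $\alpha'\in(0,A]^N$. The first-order conditions say that the minimizer clears $z$. By Eq. (9), it satisfies $\alpha'\ge\alpha/2$. On that region the objective is smooth and strongly convex, with constants of polynomial bit length. The ellipsoid method therefore finds the minimizer to exponentially small error. We round up to $A$ the coordinates within this error of $A$.

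In both cases the output $(\hat\alpha,\hat R,\hat C,\hat W)$ clears a vector within a factor $e^\xi$ of $z$. By Lemma 3.4(a) and Eq. (9), $\hat\alpha$ is within a factor $1+O(\xi)$ of $\alpha$. In particular,

$$\alpha_i\hat R_i\ge(1-O(\xi))z_i\qquad\text{if }\hat\alpha_i<A.\tag{10}$$

**(3) Budgets.** Apply Eq. (1) at $\hat\alpha$ to agent $i$'s bundle at $\alpha$. Since $C_i\le\alpha_iR_i\le z_i$, we get $\sigma_i(\hat\alpha)\ge\sigma_i(\alpha)-O(\xi)z_i$. By Eq. (8) and (B1),

$$\hat C_i\le\tilde B_i\big(c_i(y)+O(\xi/\lambda)\big)\le\tilde B_i(1+2\zeta)=B_i.$$

**(4) Exploitability.** A bundle affordable at the output costs at most $(1+O(\xi))B_i$ at the prices $\bar m(\alpha)$. By Eq. (1) and (B2), its value $R_i'$ satisfies

$$\alpha_iR_i'\le\tilde B_i\big(y_i-c_i(y)+1+2\zeta+O(\xi)\big)\le\big(1+\lambda+3\zeta+O(\xi)\big)z_i.$$

For an unsaturated agent, Eq. (10) gives $R_i'\le(1+\lambda+4\zeta)\hat R_i$.

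**(5) Welfare.** Let $(\alpha^\circ,R^\circ)$ be an optimal exact equilibrium, if one exists. By Eq. (8), it clears the vector $z_i^\circ=\max(\alpha_i^\circ R_i^\circ,B_i-\Delta)$. We have $z\le tz^\circ$ for

$$t=\frac1{\lambda(1+2\zeta-\xi^2)}\ge1.$$

Lemma 3.4(a) and Eq. (9) give $\alpha\le te^\xi\alpha^\circ$. So agent $i$'s equilibrium bundle costs at most $te^\xi(B_i+\Delta)\le(1+O(\xi))\tilde B_i/\lambda$ at the prices $\bar m(\alpha)$. By Eq. (1),

$$\alpha_iR_i^\circ\le(1+O(\xi))\,\tilde B_i\big(y_i-c_i(y)+1/\lambda\big).$$

We claim that $y_i-c_i(y)\le(y_i-1)/\lambda+\zeta$. If $y_i\ge1/(1-\lambda)$, this follows from $y_i\le(y_i-1)/\lambda$. Otherwise (B3) gives $c_i(y)\ge1/y_i-\zeta\ge2-y_i-\zeta$, and the claim follows from $\lambda\le1/2$.

By Eq. (10), every agent with $\hat\alpha_i<A$ thus has $R_i^\circ\le M\hat R_i$, where $M=(1+O(\xi))(1/\lambda+\zeta)$. Since $\sum\hat\alpha_iR_i^\circ\le\sum\hat\alpha_i\hat R_i+\Delta$,

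$$\mathrm{OPT}=\sum_i\frac{\hat\alpha_i}AR_i^\circ+\sum_i\Big(1-\frac{\hat\alpha_i}A\Big)R_i^\circ\le M\hat W+\frac\Delta A.$$

The last term vanishes at $\tau=0$. For $\tau>0$, the two outcomes coincide if every agent is saturated in both. Otherwise an unsaturated agent shows that $A\max(\mathrm{OPT},\hat W)\ge\min_i\tilde B_i/2$, so $\Delta/A\le2\xi^2\max(\mathrm{OPT},\hat W)$. In every case, $\hat W\ge(\lambda-2\zeta)\mathrm{OPT}$. ∎

## G Proof of Lemma 3.6

Write $y=e^w$ and $H_i(w)=y_ic_i(y)$. For $w,w'$ in the logarithmic box, put

$$d=\|w-w'\|_\infty,\qquad t=e^d,\qquad\theta=y_i/(ty_i')\le1.$$

Lemma 3.4(c) with $u=t$ gives $tc_i(y)\ge c_i(y')-(1-\theta)y_i'$. Multiply by $y_i/t=\theta y_i'$ and use $c_i(y')\le y_i'\le5$ to obtain

$$H_i(w')-H_i(w)\le50(1-\theta)\le50\big(d-(w_i-w_i')\big).$$

So $H$ is 100-Lipschitz, and $w\mapsto w-(H(w)-\kappa)/50$ is nonexpansive in $\ell_\infty$. Let $F$ be this map followed by projection onto the box.

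Fix $w^0$ in the box, whose diameter is below 2. The map $(1-\omega)F+\omega w^0$ is a contraction, and its fixed point $w^*$ satisfies $\|w^*-F(w^*)\|_\infty\le2\omega$. Iterate it $O(\omega^{-1}\log\omega^{-1})$ times, rounding within the box with error at most $\omega^2$ so that $y$ stays rational. The result is within $2\omega$ of $w^*$. For $\omega=\eta/900$, it satisfies $\|w-F(w)\|_\infty\le\eta/150$.

If $H_i(w)>\kappa_i+\eta/3$, then $w_i$ is within $\eta/150$ of its lower endpoint, and we move it there. If $H_i(w)<\kappa_i-\eta/3$, we similarly move it to its upper endpoint. Made simultaneously, these moves change each $H_j$ by at most $2\eta/3$. Both required conditions follow. ∎

## H Proof of Theorem 3.7

Take $\zeta=\delta/6$ and $\lambda=\varepsilon-4\zeta\ge\varepsilon/3$. By Lemma 3.5, with $a_1=a_0/324$, it suffices to find a balanced vector.

**(1) Existence and PPAD membership.** Consider the projection of $y+\mathbf1-c(y)$ onto $[1,1/\lambda]^N$. This map is computable in polynomial time and is Lipschitz by Lemma 3.4(c). A point that it moves by at most $\zeta$ exists, and finding one is in PPAD (Etessami & Yannakakis, 2010).

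At such a point, $c_i>1+\zeta$ would force $y_i\le1+\zeta$, contradicting $c_i\le y_i$. This gives (B1). Also, either $c_i\ge1-\zeta$ or $y_i\ge1/\lambda-\zeta\ge2$. Each alternative gives (B2) and (B3).

From now on $\varepsilon\ge\varepsilon^*+\delta$, so $\lambda\ge\varepsilon^*$, and we analyze Algorithm 1.

**(2) The case $\lambda\ge1/4$.** Condition (B1) follows from $c_i\le y_i$ if $y_i=1$, and from Lemma 3.6 otherwise. Conditions (B2) and (B3) are immediate if $y_i=1/\lambda$. Otherwise they follow from $y_ic_i\ge1-\eta$ and $1/y_i+y_i/4\ge1$.

**(3) The invariant for $\lambda<1/4$.** Here $4<1/\lambda<5$. Eq. (4) gives

$$1/t+\lambda t\ge1\quad(t\ge\psi^2),\qquad1/t+\lambda t\ge1-\eta\quad(1\le t\le\psi).\tag{11}$$

Call $[L,U]$ *safe* if every $y$ in it satisfies (B1) at each $i$ with $y_i=L_i$, and (B2) at each $i$ with $y_i=U_i$. The initial box is safe because $0\le c_i\le y_i$. The box only shrinks, so after an update we need to check only the faces that moved.

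**(4) Stage 1 preserves safety.** Throughout this stage, $L\le U\le TL$.

Suppose $L_i$ is raised. Each $y$ in the old box has $\alpha^L\le\alpha^y\le\alpha^U$, so $\sigma_i(\alpha^y)\ge\sigma_i(\alpha_i^L;\alpha^U)$. On the new face, $c_i(y)\le G_i+\eta\le1$.

Suppose $T$ is lowered to $T'$ and this lowers $U_i$. Then $L_i<U_i$ before the update, so $G_i>1-\eta$. Lemma 3.4(b), with $u=1$ and $t=T$, gives $G_i\le Tc_i(L)$. For $y$ on the new face, Lemma 3.4(c) with $y'=L$, $u=T'$ and $t=1$ gives $c_i(y)\ge c_i(L)$. By Eq. (11),

$$c_i(y)+\lambda y_i\ge(1-\eta)/T+\lambda(T-\eta)\ge1-2\eta.$$

**(5) Stage 2 preserves safety.** An update occurs only when $U_i>\psi L_i$, so $L\le U\le\psi^2L$ holds throughout. The box passed to the solver is therefore nonempty. Its output $y$ satisfies $y/\psi\le y'\le\psi y$ for every $y'\in[L,U]$. Lemma 3.4(c) thus applies in both directions with $t=u=\psi$.

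If $U_i$ is lowered, a point $y'$ on the new face has $y_i'=\psi y_i-\eta$. Then $\psi c_i(y')\ge c_i(y)-\eta/\psi\ge1-\eta$, and

$$c_i(y')+\lambda y_i'\ge1/\psi+\lambda\psi-2\eta\ge1-3\eta.$$

If $L_i$ is raised, a point $y'$ on the new face has $y_i'=y_i/\psi+\eta$. Since $y_i\ge\psi$ and $\psi<2$,

$$c_i(y')\le\psi c_i(y)+\eta\le\psi(1-\lambda\psi)+\eta\le1+3\eta.$$

Both bounds use Eq. (11), and $3\eta=\zeta$.

**(6) The output is balanced.** Let $[\underline y,\overline y]$ be the last box passed to the solver.

For (B1), if $y_i>\underline y_i$, then $c_i\le(L_i+\eta)/y_i\le1+\eta$. If $y_i=L_i$, safety applies. In the remaining case $y_i=U_i/\psi>L_i$, and the stopping rule gives $c_i\le1$.

For (B2), if $y_i<\overline y_i$, put $t=y_i/L_i\in[1,\psi]$. Then $c_i+\lambda y_i\ge1/t-\eta+\lambda t\ge1-2\eta$. If $y_i=U_i$, safety applies. In the remaining case $y_i=\psi L_i<U_i$, and the stopping rule gives $c_i+\lambda y_i\ge1$.

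For (B3), if $y_i<\overline y_i$, then $y_ic_i\ge1-\eta$. Otherwise $y_i\ge\min(U_i,\psi)$. Stage 1 keeps $U_i\ge\psi^2$, and Stage 2 lowers $U_i$ only when it exceeds $\psi$. Hence $y_i\ge\psi-\eta\ge4/3\ge1/(1-\lambda)$.

**(7) Running time.** Each update lowers $T$ by $\eta$, shortens a side of the box by $\eta$, closes a side, or ends Stage 1. There are thus $O(N/\eta)$ updates. Until side $i$ closes, $L_i\in1+\eta\mathbb Z$, so all endpoints have polynomial bit length. By Lemma 3.6, each update needs $O(\eta^{-1}\log\eta^{-1})$ first-price pacing equilibria. ∎
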